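# Distributed multi-scale descent algorithm for energy resource coordination: an O(1/T) rate without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed energy resource coordination (DERC), $n$ agents with private convex costs and constraint sets must meet a common demand for $m$ resources at least total cost. Kou et al. proved an $O(1/T)$ rate for this problem. Their imbalance bound grows with an optimal Lagrange multiplier, which need not exist under their assumptions. This paper proves the $O(1/T)$ rate without a multiplier.

The agents sum vectors along a spanning tree of diameter $\tau$. They need a bound $R$ on the distance from the initial point to a solution, and a bound $B$ on the gap between the optimal cost and the least cost over the local sets. For compact sets, both bounds come from local data. After $T$ rounds with messages of $m+O(\log T)$ numbers, the imbalance is $O(\tau\sqrt n\,R/T)$ and the cost exceeds the optimum by at most $O(\tau B/T)$. The constants are absolute and do not depend on $m$. This removes the logarithmic factor that level-set methods incur without a multiplier. For compact sets, the result extends to infeasible demands. The imbalance bound is optimal for linear-span algorithms on suitable graphs when $m$ is large.

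## 1 INTRODUCTION

A multi-agent integrated energy system (MA-IES) joins subsystems whose owners keep their costs and operating limits private. Kou et al. [1] modeled its dispatch as a convex resource allocation problem and proposed the distributed accelerated descent (DAD) algorithm. Their main result, [1, Theorem 1], bounds the cost excess and the imbalance of the averaged iterates by $O(1/T)$.

The imbalance bound contains $\|y^*-y^0\|$, where $y^*$ is an optimal multiplier, or price. In [1], the existence of $y^*$ is inferred from convexity and solvability. That inference fails for general convex sets. Prices can diverge as the demand approaches the boundary of the capacity region, and they can cease to exist on it. This boundary matters in reliability evaluation, because an infeasible demand is curtailed to it.

Other fast distributed methods also rely on a multiplier or on extra regularity. The rates in [2] are derived from a primal–dual solution. The $o(1/T)$ bounds in [3] need a zero of a monotone inclusion, which for the dual of the DERC problem is a multiplier. Linear rates are known under strong convexity together with calmness [4] or smoothness [5]. The smooth convex complexity in [6] is stated for a given multiplier budget.

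Without a multiplier, the known dimension-free guarantees are weaker. Constraint aggregation [7] and the analysis of the primal–dual hybrid gradient method in [8] give an imbalance of about $T^{-1/2}$. Level-set methods [9, 10] solve logarithmically many auxiliary problems. With an accelerated inner solver, they reach accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. To our knowledge, this is the best previously published dimension-free bound, even for centralized methods.

For fixed small $m$, cutting-plane methods are asymptotically faster, with a cost polynomial in $m$ and logarithmic in $1/\varepsilon$ (see [11]). Like the proof in [1], this paper concerns bounds that hold uniformly in $m$.

We propose a distributed multi-scale descent (DMD) algorithm and make three contributions.

1. Given $R$ and $B$, the algorithm needs only $O(1/\varepsilon)$ iterations, with no multiplier, constraint qualification, smoothness or strong convexity (Theorem 1 and Corollary 1). Each iteration uses one local solve per agent and one network sum.

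2. The cost excess can be reduced to $2^{-J}B$ with $J$ extra scalars per message. For a scaled imbalance of $2R/N$, this adds only $34\sqrt N\ln(J+1)$ iterations to a leading term of $68N$.

3. For compact local sets and any demand, feasible or not, an extra phase gives the same rate for the cheapest dispatch among those of least imbalance (Corollary 2).

Section 2 states the model. Section 3 gives the algorithm and its analysis. Section 4 contains analytical case studies, including a lower bound, and Section 5 concludes.

**Notation.** Norms are Euclidean, and $a_+=\max\{a,0\}$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nm}$, the orthogonal projection $\Pi$ replaces every block by the average $\frac1n\sum_i x_i$. We write $\Pi^\perp=I-\Pi$.

## 2 MA-IES STRUCTURE AND DERC MODELING

### 2.1 Basic structure of MA-IES

Agent $i$ has a net output $x_i\in\mathbb R^m$, a demand $d_i\in\mathbb R^m$ and a cost $f_i:\mathbb R^m\to\mathbb R$. Its generation, conversion and heat constraints define a set $\Omega_i$. In [1], $m=2$, for electricity and gas. A dispatch over $H$ coupled periods has $m=2H$.

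### 2.2 DERC model of MA-IES

With $\Omega=\Omega_1\times\dots\times\Omega_n$, the problem is

$$
F^*=\min_{x\in\Omega}\ F(x):=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0. \tag{1}
$$

We measure the imbalance by

$$
r(x)=\Pi(x-d),\qquad \|r(x)\|=\frac1{\sqrt n}\Big\|\sum_{i=1}^n(x_i-d_i)\Big\|. \tag{2}
$$

**Remark 1.** As in [1], we bound the cost excess $F(x)-F^*$ from above. A slightly unbalanced dispatch may cost less than $F^*$. If a multiplier $y^*\in\mathbb R^m$ exists, then also $F(x)-F^*\ge-\|y^*\|\,\|\sum_i(x_i-d_i)\|$ on $\Omega$.

## 3 DISTRIBUTED ALGORITHM FOR THE DERC

### 3.1 Preliminary and assumption

**Assumption 1.**

(a) Each $f_i$ is convex.

(b) Each $\Omega_i$ is nonempty, closed and convex.

(c) The communication graph is undirected and connected, and $n\ge2$.

Fix a spanning tree of diameter $\tau$. A breadth-first tree has $\tau\le2D$, where $D$ is the diameter of the graph.

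A *network sum* is computed as follows. In each round, every agent sends to each tree neighbor its own vector plus the latest messages from its other tree neighbors. After $\tau$ rounds, every agent knows the sum of all the vectors. No coordinator is needed.

The algorithm takes an initial point $x^0$, numbers $R,B>0$ and $N\ge1$, and an integer $J\ge0$. Set

$$
\varepsilon=\frac RN,\qquad\delta=\frac{R^2}N,\qquad\eta=\frac{\sqrt N}{R^2},\qquad\lambda_j=\frac{2^j\delta}{B}\quad(j=0,\dots,J). \tag{3}
$$

Call $x^\circ\in\Omega$ a *reference dispatch* if

$$
\|x^\circ-x^0\|\le R,\qquad\|r(x^\circ)\|\le\frac\varepsilon4,\qquad F(x^\circ)-\inf_\Omega F\le B. \tag{4}
$$

A solution $x^*$ of (1) is a reference dispatch whenever $\|x^*-x^0\|\le R$ and $F^*-\inf_\Omega F\le B$.

**Remark 2.** For compact $\Omega_i$ and $x^0\in\Omega$, it suffices to take

$$
R^2\ge\sum_i(\operatorname{diam}\Omega_i)^2,\qquad B\ge\sum_i\Big(\max_{\Omega_i}f_i-\min_{\Omega_i}f_i\Big). \tag{5}
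$$

Both sums are obtained by one network sum. If the sets are unbounded but $R\ge\|x^*-x^0\|$ is known, intersect each $\Omega_i$ with the ball of radius $R$ around $x_i^0$. This keeps $x^*$ feasible and makes the second sum in (5) finite.

### 3.2 Distributed multi-scale descent algorithm

The right step size depends on the unknown scale of the prices. The algorithm therefore keeps a state $s_j\in\mathbb R^{nm}$ for every candidate step size $\lambda_j$. The part $\Pi^\perp s_j$ is a balanced change of dispatch, and $\Pi s_j/\lambda_j$ is a price. A single local solve per agent updates all the states. The number $G_j$ records the progress of scale $j$.

Let $\mathcal P$ be the projection onto the ball of radius $\sqrt2R$ centered at the origin.

**Algorithm 1** (DMD)

**1. Initialization.** Set $p^0=x^0-r(x^0)$, and set $s_j=0$ and $G_j=0$ for all $j$.

**2. Iteration.** While the active set $\mathcal A=\{j:G_j<2R^2\}$ is nonempty, perform steps (a)–(d). All indices $j,l$ in these steps range over $\mathcal A$.

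(a) Compute the weights $w_j$ and the unique $\lambda>0$ given by

$$
w_j=\frac{e^{-\eta G_j}}{\sum_l e^{-\eta G_l}},\qquad\sum_jw_j\frac{\lambda_j}{\lambda_j+\lambda}=\frac12. \tag{6}
$$

Set $\alpha_j=\lambda_j/(\lambda_j+\lambda)$, $\beta_j=1-\alpha_j$ and $A_j=\alpha_j\Pi^\perp+\beta_j\Pi$.

(b) Form

$$
c=2\sum_jw_jA_js_j,\qquad p=p^0+\Pi^\perp c,\qquad q=\Pi c. \tag{7}
$$

(c) Each agent solves

$$
x_i=\arg\min_{\xi\in\Omega_i}\Big\{\lambda f_i(\xi)+\tfrac12\|\xi-p_i+q_i\|^2\Big\}. \tag{8}
$$

(d) Put $v=x-p$ and $\nu=\|v\|^2+\delta$, and compute

$$
b_j=\alpha_j\Big(\|v\|^2+\langle v,c\rangle-\frac\nu2\Big)+\beta_j\delta-\langle A_jv,s_j\rangle,\qquad t_j=\frac{(b_j)_+}{\nu}. \tag{9}
$$

Update

$$
s_j\leftarrow\mathcal P(s_j+t_jA_jv),\qquad G_j\leftarrow G_j+t_j^2\nu. \tag{10}
$$

Include $x$, with weight $t_j\beta_j$, in a running weighted average $\bar x^j$.

**3. Output.** Put $\rho_j=\|r(\bar x^j)\|/\varepsilon$, and let $\ell$ be the largest index with $\rho_\ell\le2$. If there is none, report that no reference dispatch exists. If $\ell=J$, return $\hat x=\bar x^J$. Otherwise return

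$$
\hat x=\theta\bar x^{\ell+1}+(1-\theta)\bar x^\ell,\quad\text{where}\quad\theta(\rho_{\ell+1}-1)=2(1-\theta)(1-\rho_\ell)_+ . \tag{11}
$$

Since $\rho_{\ell+1}>2$, equation (11) has a unique solution $\theta\in[0,1)$. Note also that $\Pi p=\Pi d$, so $\Pi v=r(x)$ in every iteration.

**Remark 3.** Each iteration needs one network sum of at most $m+J+2$ numbers. Agent $i$ stores its own blocks of $p^0$, $s_j$ and $\bar x^j$. It also stores the common blocks of $\Pi s_j$ and $r(\bar x^j)$, the scalars $G_j$ and $\|s_j\|^2$, and the total weights of the averages. Steps (a)–(c) are then local.

In step (d), the agents sum $v_i$, $\|v_i\|^2$ and $\langle v_i,s_{j,i}\rangle$ for $j\in\mathcal A$. The remaining quantities follow from

$$
\begin{aligned}
\langle A_jv,s_j\rangle&=\alpha_j\langle v,s_j\rangle+(\beta_j-\alpha_j)\langle\Pi v,\Pi s_j\rangle,\\
\langle v,c\rangle&=2\textstyle\sum_jw_j\langle A_jv,s_j\rangle,\\
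\|A_jv\|^2&=\alpha_j^2\|v\|^2+(\beta_j^2-\alpha_j^2)\|\Pi v\|^2.
\end{aligned}
$$

These determine $\|s_j+t_jA_jv\|$ and hence the projection in (10). One initial network sum gives $n$ and $r(x^0)$.

The first lemma shows that the numbers $b_j$ are positive on average and cannot be too large.

**Lemma 1.** *In every iteration, $\|q\|\le\sqrt2R$ and*

$$
\sum_{j\in\mathcal A}w_jb_j=\frac\nu4,\qquad b_j\le\nu+\frac72R\sqrt\nu\quad(j\in\mathcal A). \tag{12}
$$

**Proof.** By (6), both $(2w_j\alpha_j)_j$ and $(2w_j\beta_j)_j$ are probability vectors. Thus

$$
\Pi^\perp c=\sum_j2w_j\alpha_j\Pi^\perp s_j\qquad\text{and}\qquad q=\sum_j2w_j\beta_j\Pi s_j
$$

each have norm at most $\sqrt2R$. They are orthogonal, so $\|c\|\le2R$.

Each $A_j$ is symmetric, so $\sum_jw_j\langle A_jv,s_j\rangle=\frac12\langle v,c\rangle$. Averaging (9) gives

$$
\sum_jw_jb_j=\frac12\Big(\|v\|^2+\langle v,c\rangle-\frac\nu2\Big)+\frac\delta2-\frac12\langle v,c\rangle=\frac\nu4.
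$$

Finally, $\alpha_j\|v\|^2+\beta_j\delta\le\nu$ and $\|A_j\|\le1$. Hence $b_j\le\nu+(2+\sqrt2)R\|v\|$, and $\|v\|\le\sqrt\nu$. ∎

The second lemma shows that the single solve (8) gives a valid inequality for every scale.

**Lemma 2.** *Let $x^\circ$ be a reference dispatch. Let $u=\Pi u$ satisfy $\|u\|\le R$, and put $s=\Pi^\perp(x^\circ-x^0)+u$. In every iteration and for every $j\in\mathcal A$,*

$$
\beta_jE_j(x)\le\langle A_jv,s-s_j\rangle-b_j, \tag{13}
$$

*where*

$$
E_j(x):=\lambda_j\big(F(x)-F(x^\circ)\big)+\langle u,r(x)\rangle-\delta.
$$

**Proof.** The optimality condition of (8) gives

$$
\lambda\big(F(x)-F(x^\circ)\big)\le\langle v+q,x^\circ-x\rangle.
$$

Since $\Pi^\perp p^0=\Pi^\perp x^0$ and $\Pi p=\Pi d$, we have

$$
x^\circ-x=\Pi^\perp s-\Pi^\perp c+r(x^\circ)-v.
$$

Substituting this and using $q=\Pi c$ yields

$$
\lambda\big(F(x)-F(x^\circ)\big)\le\langle\Pi^\perp v,s\rangle-\langle v,c\rangle-\|v\|^2+\langle v+q,r(x^\circ)\rangle. \tag{14}
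$$

By (4), Lemma 1 and $\varepsilon^2\le R\varepsilon=\delta$, the last term is at most

$$
\big(\|v\|+\sqrt2R\big)\frac\varepsilon4\le\frac{\|v\|^2}2+\frac{\varepsilon^2}{32}+\frac{\sqrt2}4\delta\le\frac\nu2.
$$

Multiply (14) by $\alpha_j$ and use $\alpha_j\lambda=\beta_j\lambda_j$. Then add the identity

$$
\beta_j\big(\langle u,r(x)\rangle-\delta\big)=\beta_j\langle\Pi v,s\rangle-\beta_j\delta.
$$

The result is

$$
\beta_jE_j(x)\le\langle A_jv,s\rangle-\alpha_j\Big(\|v\|^2+\langle v,c\rangle-\frac\nu2\Big)-\beta_j\delta.
$$

By (9), this is (13). ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops after at most*

$$
68N+34\sqrt N\ln(J+1)+1 \tag{15}
$$

*iterations. For every reference dispatch $x^\circ$, its output satisfies*

$$
\hat x\in\Omega,\qquad\|r(\hat x)\|\le\frac{2R}N,\qquad F(\hat x)\le F(x^\circ)+2^{-J}B. \tag{16}
$$

*If $\ell<J$, then $F(\hat x)\le F(x^\circ)$.*

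**Proof.**

**Step 1: Number of iterations.** Fix an iteration and put $a_j=(b_j)_+/\sqrt\nu$, so that $G_j$ increases by $a_j^2$. By Lemma 1,

$$
\mu:=\sum_jw_ja_j\ge\frac{\sqrt\nu}4,\qquad0\le a_j\le\bar a:=\sqrt\nu+\frac72R.
$$

Define

$$
\varphi=\sum_jw_j\frac{\eta a_j^2}{1+\eta a_j^2}.
$$

The Cauchy–Schwarz inequality gives

$$
\mu^2\le\varphi\sum_jw_j\Big(\frac1\eta+a_j^2\Big)\le\varphi\Big(\frac1\eta+\bar a\mu\Big).
$$

Since $\nu\ge\delta$, we have $\eta\nu\ge N^{-1/2}$ and $R/\sqrt\nu\le\sqrt N$. Therefore

$$
\frac1\varphi\le\frac1{\eta\mu^2}+\frac{\bar a}\mu\le\frac{16}{\eta\nu}+4+\frac{14R}{\sqrt\nu}\le34\sqrt N. \tag{17}
$$

Consider the potential $Z=\sum_{j\in\mathcal A}e^{-\eta G_j}$, which starts at $J+1$. Removing indices from $\mathcal A$ only decreases it. Since $e^{-y}\le1/(1+y)$ for $y\ge0$, one iteration multiplies $Z$ by at most

$$
\sum_jw_je^{-\eta a_j^2}\le1-\varphi\le e^{-1/(34\sqrt N)}.
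$$

If $\mathcal A$ is still nonempty after $k$ iterations, then some $G_j<2R^2$, and so

$$
e^{-2\sqrt N}<Z\le(J+1)\,e^{-k/(34\sqrt N)}.
$$

This gives $k<68N+34\sqrt N\ln(J+1)$, which proves (15).

**Step 2: A guarantee for every scale.** Fix $j$, and take $u$ and $s$ as in Lemma 2. The two parts of $s$ are orthogonal, so $\|s\|^2\le2R^2$ and $\mathcal Ps=s$.

Let $s_j^+$ be the updated state in an iteration where $j$ is active. We use the nonexpansiveness of $\mathcal P$, the bound $\|A_jv\|^2\le\nu$, Lemma 2 and the identity $t_jb_j=t_j^2\nu$. They give

$$
\begin{aligned}
\|s_j^+-s\|^2&\le\|s_j-s\|^2-2t_j\langle A_jv,s-s_j\rangle+t_j^2\nu\\
&\le\|s_j-s\|^2-2t_j\beta_jE_j(x)-t_j^2\nu.
\end{aligned}
$$

Sum over all such iterations. The state starts at $0$, and the final value of $G_j$ is at least $2R^2$. Hence

$$
2\sum t_j\beta_jE_j(x)\le\|s\|^2-G_j\le0.
$$

The total weight $\sum t_j\beta_j$ is positive because $G_j>0$. Thus $\bar x^j\in\Omega$ is well defined, and convexity gives $E_j(\bar x^j)\le0$.

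The iterates do not depend on $u$, so we may maximize over $u$. The maximum of $\langle u,r(\bar x^j)\rangle$ is $R\|r(\bar x^j)\|=\delta\rho_j$. By (3),

$$
F(\bar x^j)-F(x^\circ)\le2^{-j}B\,(1-\rho_j),\qquad j=0,\dots,J. \tag{18}
$$

**Step 3: The output.** By (4), the left side of (18) is at least $-B$. Taking $j=0$ gives $\rho_0\le2$, so $\ell$ exists. If $\ell=J$, then (16) follows directly from (18).

Suppose $\ell<J$. Convexity gives $\hat x\in\Omega$. Together with (18) and (11), it also gives

$$
F(\hat x)-F(x^\circ)\le2^{-\ell-1}B\big[\theta(1-\rho_{\ell+1})+2(1-\theta)(1-\rho_\ell)\big]\le0.
$$

Using (11) again,

$$
\frac{\|r(\hat x)\|}\varepsilon\le\theta\rho_{\ell+1}+(1-\theta)\rho_\ell=\theta+(1-\theta)\big[2(1-\rho_\ell)_++\rho_\ell\big]\le2,
$$

because the bracket is at most $2$ for $0\le\rho_\ell\le2$. ∎

**Corollary 1.** *Let Assumption 1 hold. Suppose that (1) has a solution $x^*$ with $\|x^*-x^0\|\le R$, and that $F^*-\inf_\Omega F\le B$. Given $T\ge104\tau$, take $N=T/(104\tau)$ and $J=\lceil\log_2N\rceil$. Within $T$ rounds, using messages of at most $m+J+2$ numbers, Algorithm 1 returns $\hat x\in\Omega$ with*

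$$
\Big\|\sum_{i=1}^n(\hat x_i-d_i)\Big\|\le\frac{208\,\tau\sqrt n\,R}T,\qquad F(\hat x)-F^*\le\frac{104\,\tau B}T. \tag{19}
$$

*For any other integer $0\le J\le N$, the round count and the first bound still hold, and the cost excess is at most $2^{-J}B$.*

**Proof.** For $J\le N$ we have $J+1\le N+1\le e^{\sqrt N}$, so (15) is at most $102N+1$. Including the initial network sum, the algorithm uses at most $(102N+2)\tau\le T$ rounds. Apply Theorem 1 with $x^\circ=x^*$ and use (2). ∎

**Remark 4.** Overestimating $B$ by a factor $2^k$ is offset by adding $k$ scales. Restarting with doubled horizons removes the need to fix $T$ in advance, at a constant-factor cost.

### 3.3 Advantages of the DMD algorithm

Compared with [1, Theorem 1], Corollary 1 needs no saddle point. Its imbalance bound also stays unchanged when prices become large. In return, DMD uses the bounds $R$ and $B$, a spanning tree, $J+1$ stored states and $J+2$ extra scalars per message. Its step size varies between iterations.

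The ingredients have earlier sources. With one scale, DMD is a relaxed and projected form of Spingarn's method of partial inverses [12]. Moving toward a half-space generated by a proximal step is the idea of projective splitting [13]. Sharing one oracle answer among several step sizes through tilted exponential weights follows MetaGrad [14]. The output rule is a version of Morozov's discrepancy principle.

The new point is that the scales advance together. Running them separately would take $O(NJ)$ iterations. Bisection on the exponent of the step size, as in [15], would take $O(N\log J)$. Condition (6) makes the cross terms cancel in Lemma 1, and (17) turns this cancellation into progress of the whole family. The number of scales then affects only a lower-order term of (15).

## 4 CASE STUDIES

The following cases are analytical.

### 4.1 Case 1: Two agents with no multiplier

Let $m=n=2$ and

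$$
\Omega_1=\{(a,b):a^2\le b\le1\},\qquad\Omega_2=[-1,1]\times[0,1],\qquad f_1(a,b)=-a,\qquad f_2=0.
$$

For total demand $(0,\zeta)$ with $0\le\zeta\le1$, the optimal value is $-\sqrt\zeta$. It is attained at $x_1=(\sqrt\zeta,\zeta)$ and $x_2=(-\sqrt\zeta,0)$.

A multiplier $y$ must satisfy

$$
-\sqrt{\zeta'}+y_2(\zeta'-\zeta)\ge-\sqrt\zeta\qquad\text{for all }\zeta'\in[0,1].
$$

For $0<\zeta<1$ this forces $y_2=1/(2\sqrt\zeta)$, and for $\zeta=0$ it is impossible.

Every one of these instances satisfies [1, Assumption 1]. Yet the imbalance bound of [1] diverges as $\zeta\to0$ and does not apply at $\zeta=0$. Corollary 1 holds for all $\zeta\in[0,1]$ and all $x^0\in\Omega$, with $R=\sqrt{10}$ and $B=2$.

### 4.2 Case 2: Demands that cannot be met

Suppose the sets $\Omega_i$ are compact, and let $r^*$ be the point of least norm in $r(\Omega)$. Define

$$
F^\dagger=\min\{F(x):x\in\Omega,\ r(x)=r^*\}.
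$$

This is the least cost among dispatches of least imbalance.

In Case 1, every total demand $(a,\zeta)$ with $|a|<1$ and $\zeta<0$ is adjusted to $(a,0)$. The same argument shows that no multiplier exists there. Multipliers can therefore be missing on an open set of demands.

**Corollary 2.** *Let Assumption 1 hold with compact $\Omega_i$. Let $x^0\in\Omega$, let $R,B>0$ satisfy (5), and let $N\ge1$ and $0\le J\le N$. For any demand, $O(N)$ network sums and $O(N)$ local solves or projections per agent yield $\hat x\in\Omega$ with*

$$
\|r(\hat x)-r^*\|\le\frac{9R}{4N},\qquad F(\hat x)\le F^\dagger+2^{-J}B.
$$

**Proof.** The function $\frac12\|r(x)\|^2$ is convex, and its gradient $r(x)$ is 1-Lipschitz. Apply the accelerated projected gradient method over $\Omega$. Each step needs one network sum and one local projection per agent. By [16, Theorem 4.4], the point $\tilde x\in\Omega$ reached after $k$ steps satisfies

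$$
\tfrac12\|r(\tilde x)\|^2-\tfrac12\|r^*\|^2\le\frac{2R^2}{(k+1)^2}.
$$

Since $r^*$ is the projection of the origin onto the convex set $r(\Omega)$,

$$
\|r(\tilde x)-r^*\|^2\le\|r(\tilde x)\|^2-\|r^*\|^2.
$$

Thus $k=\lceil8N\rceil$ gives $\|r(\tilde x)-r^*\|\le\varepsilon/4$.

Now run Algorithm 1 with $d$ replaced by $d+r(\tilde x)$. A point attaining $F^\dagger$ is a reference dispatch for this demand. Theorem 1 gives the cost bound and $\|r(\hat x)-r(\tilde x)\|\le2\varepsilon$. The triangle inequality completes the proof. ∎

### 4.3 Case 3: Optimality of the imbalance bound

The standard chain construction [17, 18] shows that the first bound in (19) is tight. We include it for completeness.

Call an algorithm *linear-span* if every $m$-vector held by an agent is a linear combination of:

- its demand and its initial point;
- vectors it has received;
- results of local proximal solves centered at such combinations.

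The coefficients are arbitrary, and the output must lie in $\Omega$. DMD belongs to this class.

**Proposition 1.** *Suppose the graph contains two sets of $k$ agents at distance $h\ge1$ from each other. For every $T$, there is a feasible instance with zero costs, $x^0=0$, dimension $m\le T/h+4$ and a solution of norm at most some $R>0$ with the following property. After $T$ rounds, the output of every linear-span algorithm satisfies*

$$
\Big\|\sum_i(\hat x_i-d_i)\Big\|\ge\frac{R\sqrt{k/2}}{T/h+4}.
$$

**Proof.** Choose an even $m$ with $\lfloor T/h\rfloor+3\le m\le\lfloor T/h\rfloor+4$. Define

$$
U=\operatorname{span}\{e_1-e_2,\ e_3-e_4,\dots,e_{m-1}-e_m\},
$$

$$
V=\operatorname{span}\{e_2-e_3,\dots,e_{m-2}-e_{m-1},\ e_m\}.
$$

Agents in the first set have $\Omega_i=U$ and $d_i=e_1/k$. Agents in the second set have $\Omega_i=V$ and $d_i=0$. All other agents have $\Omega_i=\{0\}$ and $d_i=0$.

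The listed spanning vectors sum to $e_1$. Sharing them equally within each set gives a solution of squared norm at most $R^2:=2m/k$.

Local solves are orthogonal projections. Projection onto $U$ can raise the index of the last nonzero coordinate only by one, from odd to even. Projection onto $V$ can raise it only by one, from even to odd. After $T$ rounds, this index is therefore at most $2+\lfloor T/h\rfloor<m$.

A vector in $U$ or $V$ whose last coordinate is zero has coordinate sum zero. The imbalance thus has coordinate sum $-1$, so its norm is at least $m^{-1/2}=R\sqrt{k/2}/m$. ∎

On two stars joined by a path, $k$ can be of order $n$ and $h$ of order $\tau$. For $T\ge\tau$, the lower bound then has order $\tau\sqrt n\,R/T$, matching (19).

## 5 CONCLUSION

The $O(1/T)$ rate for the DERC problem does not require a Lagrange multiplier. Given the bounds $R$ and $B$, the DMD algorithm attains it with constants independent of the prices and of the number of resources. For compact local sets, the same rate holds for infeasible demands. On the graphs of Case 3 and in high dimension, the imbalance bound has the order that linear-span algorithms need merely to find a feasible dispatch.

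We have not determined whether the term $\sqrt N\ln(J+1)$ can be reduced, or whether the same rate is possible without a known bound $R$.
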